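\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremp}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}

\begin{document}

\title{A short proof of the stochastic Tverberg theorem,\\
with an application to multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Loera and Hogan gave lower and upper bounds on the probability that the convex
hulls of $m$ random samples from a balanced distribution have a common point. We
derive both bounds, with the same constants, from one elementary count of sign
vectors. The count replaces the Wagner--Welzl theorem in the lower bound. In the upper
bound it replaces an independence claim that fails for general balanced distributions.
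We also recover the threshold at $\log_2 m$ points per class and the application to
maximum likelihood estimators.
\end{abstract}

\section{Introduction}

This paper gives a short, self-contained proof of the stochastic Tverberg theorem of
De Loera and Hogan \cite[Theorem 2.4]{DH}. We start with the statistical question
behind that theorem.

Given points $x_i\in\R^d$ with labels $b_i\in\{-1,1\}$, logistic regression looks for
a linear or affine function $f$ that maximizes the \emph{log-likelihood}
\[
L(f)=-\sum_i\log\bigl(1+e^{-b_if(x_i)}\bigr).
\]
A maximizer is called a \emph{maximum likelihood estimate} (MLE). Its existence is
decided by how the convex hulls of the two classes overlap \cite{AA,Sil}, and Cover
\cite{Cover} computed the probability of an overlap when the labels are fair coin
flips.

With $m$ classes, one can ask for a single point lying in all $m$ convex hulls. A
partition with such a point is a \emph{Tverberg partition}. Every closed half-space
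containing that point contains at least $m$ data points, so these partitions also
serve to approximate centerpoints.

\section*{Consequences of the geometric results}

The \emph{one-vs-one} method of multi-class regression fits a binary model to each
pair of labels, and so needs an MLE for each pair. The following version of
\cite[Theorem 1.1]{DH} supplies them. A distribution is \emph{balanced about $p$} if
every open half-space with $p$ on its boundary has probability $1/2$. Centrally
symmetric distributions with a density are examples. \emph{With high probability}
means with probability tending to one.

\begin{theorem}[MLE existence for all pairs of labels]\label{mle}
Fix $\epsilon>0$ and a balanced distribution on $\R^d$. Draw $k$ independent points
from it, and label them uniformly from $\{1,\dots,m\}$, independently of each other
and of the points.
\begin{enumerate}
\item If $m\to\infty$ and $k\ge(2+\epsilon)m\ln m$, then with high probability every
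pair of labels has an MLE.
\item If $m$ is fixed, $k\to\infty$ and $t=o(k)$, then with high probability every
pair of labels still has an MLE after the removal of any $t$ points.
\end{enumerate}
\end{theorem}

The first part is stated in \cite{DH} for $k\gg m\log_2(m)\ln\ln m$.
Section~\ref{methods} states the geometric theorems and compares the two proofs.
All proofs are in Section~\ref{proofs}.

\section{The geometric method: Stochastic Tverberg theorems by counting signs}
\label{methods}

The deterministic ancestor of these results is the following theorem \cite{Tv}.

\begin{theoremp}[H. Tverberg 1966]
Any $(d+1)(m-1)+1$ points of $\R^d$ can be split into $m$ classes whose convex hulls
have a common point.
\end{theoremp}

\subsection*{Earlier stochastic Tverberg theorems}

We use the two models of \cite{DH} and refer to classes as colors. The \emph{random
equi-partition} $\mathcal E_{m,n,D}$ has $n$ points in each of $m$ colors, all drawn
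independently from $D$. The \emph{random allocation} $\mathcal R_{m,k,D}$ has $k$
independent points from $D$, each given an independent uniform color. Cover
\cite{Cover} treated allocations with two colors. Sober\'on \cite{Sob}, and later
Har-Peled and Zhou \cite{HZ}, gave sufficient conditions for a random coloring of an
arbitrary point set to be Tverberg.

Here is the theorem we reprove. Write $[n]=\{1,\dots,n\}$ and
\[
w_n=2^{1-n}\sum_{\ell=0}^{d-1}\binom{n-1}{\ell},\qquad
q=2(1-2^{-n})^m-(1-2^{1-n})^m .
\]

\begin{theorem}[Bounds for equi-partitions; De Loera and Hogan 2019]\label{main}
Let $m,n,d\ge1$, and let $D$ be a distribution on $\R^d$ balanced about a point $p$.
Then
\[
(1-w_n)^m\ \le\ \pr(\mathcal E_{m,n,D}\text{ is Tverberg})\ \le\ q^{\,d}.
\]
\end{theorem}

The models in \cite{DH} also assume that $D$ has a density, which we will not need.
The two bounds locate a threshold \cite[Theorem 2.5]{DH}.

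\begin{theorem}[Threshold for equi-partitions; De Loera and Hogan 2019]
\label{threshold}
Fix $\epsilon>0$ and a balanced distribution $D$ on $\R^d$. As $m\to\infty$, the
probability that $\mathcal E_{m,n,D}$ is Tverberg tends to $1$ if
$n\ge(1+\epsilon)\log_2m$, and to $0$ if $n\le(1-\epsilon)\log_2m$.
\end{theorem}

In \cite{DH} the two halves of Theorem~\ref{main} have unrelated proofs. (Our comments
and numbering refer to the arXiv version.) The lower bound quotes the equality case of
Wagner and Welzl's continuous Upper Bound Theorem \cite{WW}, which was proved by
developing a continuous analogue of $h$-vectors. The upper bound multiplies $d$
one-dimensional estimates, on the grounds that the coordinates of a balanced random
point have independent signs.

\medskip\noindent\textbf{Remark:}
Those signs are fair but need not be independent, and the coordinate projections of
the sample are not enough to prove the bound. Take $m=n=2$ and $d=4$. Let $D$ be the
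law of $g\cdot(1,1,1,1)+\eta h$, where $g\in\R$ and $h\in\R^4$ are independent
standard Gaussians. As $\eta\downarrow0$, the probability that all four projections
are Tverberg tends to $2/3$, the probability that two random intervals meet. But
$q^4=(7/8)^4<2/3$. We know of no earlier complete proof of the upper bound.

\subsection*{One formula for both bounds}

A \emph{positive dependence} of a list of vectors is a vanishing linear combination
in which every coefficient is strictly positive.

\begin{theorem}[Probability of a positive dependence]\label{formula}
Let $A_1,\dots,A_N\colon\R^d\to\R^e$ be linear maps. For $I\subseteq[N]$, let
$\rho(I)$ be the largest rank of $(A_jx_j)_{j\in I}$ over all choices of
$x_j\in\R^d$. If $x_1,\dots,x_N$ are independent random points, each balanced about
$0$, then almost surely all these largest ranks are attained, and
\begin{equation}\label{eq:formula}
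\pr(A_1x_1,\dots,A_Nx_N\text{ have a positive dependence})
=2^{-N}\sum_{I\subseteq[N]}(-1)^{\rho([N])-\rho(I)} .
\end{equation}
In particular, this probability is the same for all distributions balanced about $0$.
\end{theorem}

For the lower bound in Theorem~\ref{main} we take every $A_j$ to be the identity. For
the upper bound we drop the requirement that the coefficients of a convex combination
sum to one. What remains is a positive dependence, so we may replace $D$ by the
standard Gaussian, whose coordinates are independent. Beyond linear algebra and basic
probability, the only result used is the Cram\'er--Wold theorem \cite{CW}: \emph{two
Borel probability measures on a Euclidean space that agree on all open half-spaces are
equal.}

The ingredients of Theorem~\ref{formula} are known, and we include their short proofs.
Averaging over signs is Wendel's idea \cite{Wendel}. The passage from balance to
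symmetry of directions, through Cram\'er--Wold, is due to Rousseeuw and Struyf
\cite{RS}. For the lower bound alone, our argument amounts to joining these two. The
count \eqref{eq:count} below is a form of the region formula of Winder \cite{Winder},
Zaslavsky \cite{Zas} and Las Vergnas \cite{LV}. Such counts give distribution-free
results for random walks in \cite{KVZ}, and Kabluchko and Tarasov \cite{KT} likewise
prove invariance first and then evaluate a convenient example. The encoding of a
Tverberg partition as a single dependence is Sarkaria's \cite{Sar}, in the form of
B\'ar\'any and Onn \cite{BO}; Sober\'on \cite{Sob} applied it to random colorings.
The one-dimensional computation of $q$ is from \cite{DH}. What we add is the
observation that the relaxed Tverberg event is distribution-free, so that one count
gives both bounds.

The one-color estimate also handles random allocations, with no appeal to the limit
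theorems for urn models used in \cite{DH}.

\begin{corollary}[Random allocation]\label{allocation}
Fix $\epsilon>0$ and a distribution $D$ on $\R^d$ balanced about $p$. If $m\to\infty$
and $k\ge(2+\epsilon)m\ln m$, then with high probability $p$ is interior to the convex
hull of every color of $\mathcal R_{m,k,D}$.
\end{corollary}

\section{Proofs of the stochastic results}\label{proofs}

We translate so that $p=0$. By balance, every hyperplane through $0$ has probability
zero.

\begin{proof}[Proof of Theorem~\ref{formula}]
\emph{The ranks are maximal.} A minor of the matrix with columns $A_jx_j$ is a
multilinear form in the points it involves. If this form is not identically zero,
substitute the random points one at a time. At each step, the values that would make
the remaining form identically zero lie in a proper linear subspace, which has
probability zero. So every such minor is almost surely nonzero, and the ranks equal
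$\rho(I)$.

\emph{The signs are fair coins.} Let $x$ be balanced about $0$, with last coordinate
$\xi$. Put $s=\sgn\xi$ and $y=x/\xi$, so that $s$ is a fair sign and $y$ lies in the
hyperplane $H$ of points with last coordinate $1$. For every $u\neq0$,
\[
\tfrac12=\pr(u\cdot x>0)
=\tfrac12\,\pr(u\cdot y>0\mid s=1)+\tfrac12\bigl(1-\pr(u\cdot y>0\mid s=-1)\bigr).
\]
Thus the two conditional laws of $y$ agree on all open half-spaces of $H$. By
Cram\'er--Wold they are equal, so $s$ is independent of $y$.

Define $s_j,y_j$ from $x_j$ in this way, and put $a_j=A_jy_j$. Each $a_j$ is a nonzero
scalar times $A_jx_j$, so the ranks are unchanged. The vectors $A_jx_j$ have a positive
dependence exactly when the $a_j$ have a dependence $\sum_j\lambda_ja_j=0$ with sign
vector $(s_1,\dots,s_N)$. Given the $y_j$, this sign vector is uniform on
$\{\pm1\}^N$. The following count therefore finishes the proof.

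\emph{The count.} For any vectors $a_1,\dots,a_N$, let $c$ be the number of elements
of $\{\pm1\}^N$ that are sign vectors of dependences, and let $r(I)$ be the rank of
$(a_j)_{j\in I}$. We claim that
\begin{equation}\label{eq:count}
c=\sum_{I\subseteq[N]}(-1)^{r([N])-r(I)} .
\end{equation}
Both sides are $1$ for $N=0$, and we use induction on $N$. If $a_N$ is outside the
span of the other vectors, then $c=0$, and the terms for $I\subseteq[N-1]$ and
$I\cup\{N\}$ cancel.

Otherwise there is a dependence $\mu$ with $\mu_N=1$. For $\sigma\in\{\pm1\}^{N-1}$,
let $C_\sigma$ be the convex set of dependences whose first $N-1$ signs are $\sigma$.
If $\lambda_N$ vanishes somewhere on $C_\sigma$, then adding small multiples of
$\pm\mu$ shows that it takes both signs there. On any other nonempty $C_\sigma$ it
takes exactly one sign, by convexity. Hence
\[
c=\#\{\sigma: C_\sigma\neq\emptyset\}
+\#\{\sigma:\lambda_N=0\text{ somewhere on }C_\sigma\}.
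\]
The first summand is the count for $a_1,\dots,a_{N-1}$ modulo $\R a_N$, where the
ranks are $r(I\cup\{N\})-r(\{N\})$. The second is the count for $a_1,\dots,a_{N-1}$
themselves, whose total rank is still $r([N])$. By induction, they are the sums of the
terms of \eqref{eq:count} with $N\in I$ and with $N\notin I$, respectively.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Assume $n>d$, as otherwise $w_n=1$. Apply \eqref{eq:formula} to the $n$ points of one
color, with each $A_j$ the identity, so that $\rho(I)=\min(|I|,d)$. The terms for
$I\subseteq[n-1]$ and $I\cup\{n\}$ cancel if $|I|<d$, and otherwise add up to $2$. The
color therefore has a positive dependence with probability
\begin{equation}\label{eq:wendel}
2^{1-n}\sum_{\ell\ge d}\binom{n-1}{\ell}=1-w_n .
\end{equation}
With probability $(1-w_n)^m$ all colors have one, and then $0$ lies in every convex
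hull.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Assume $m\ge2$, as otherwise $q=1$. Let $x_{i1},\dots,x_{in}$ be the points of color
$i$, and let $T$ be the event that
\begin{equation}\label{eq:system}
\sum_j\lambda_{1j}x_{1j}=\dots=\sum_j\lambda_{mj}x_{mj}
\end{equation}
has a solution with all $\lambda_{ij}>0$. If $v_1,\dots,v_{m-1}$ is a basis of
$\R^{m-1}$ and $v_m=-v_1-\dots-v_{m-1}$, then \eqref{eq:system} reads
$\sum_{i,j}\lambda_{ij}\,x_{ij}\otimes v_i=0$. By Theorem~\ref{formula}, we may
therefore compute $\pr(T)$ with standard Gaussian points.

On $T$, no coordinate is positive on all points of one color and negative on all
points of another. For a given coordinate, this says that no color is all positive, or
no color is all negative. By inclusion--exclusion, that has probability
$2(1-2^{-n})^m-(1-2^{1-n})^m=q$. Gaussian coordinates are independent, so
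$\pr(T)\le q^d$.

Now return to $D$. It suffices to show that $T$ occurs whenever the convex hulls meet
and the ranks in Theorem~\ref{formula} are maximal. A common point gives a solution
$\lambda\ge0$ of \eqref{eq:system} whose support $I$ meets every color. Put
$x'_{ij}=x_{ij}+\delta\sum_\ell x_{i\ell}$. The rank of
$(x'_{ij}\otimes v_i)_{(i,j)\in I}$ is maximal at $\delta=0$, hence constant nearby,
so the space of dependences of these vectors varies continuously with $\delta$. For
small $\delta>0$, the system \eqref{eq:system} for the points $x'_{ij}$ thus has a
solution $\lambda'\ge0$ with support $I$. Finally,
\[
\sum_j\lambda'_{ij}x'_{ij}
=\sum_j\Bigl(\lambda'_{ij}+\delta\sum_\ell\lambda'_{i\ell}\Bigr)x_{ij},
\]
and every coefficient on the right is positive. So $T$ occurs.
\end{proof}

Theorem~\ref{main} is now proved. We turn to its consequences.

\begin{proof}[Proof of Theorem~\ref{threshold}]
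We have $w_n\le2n^{d-1}2^{-n}$ and $0\le q\le1$, so Theorem~\ref{main} gives
\[
1-2mn^{d-1}2^{-n}\ \le\ \pr(\mathcal E_{m,n,D}\text{ is Tverberg})\ \le\ q\ \le\
2\exp(-m2^{-n}).
\]
If $n\ge(1+\epsilon)\log_2m$, then $n\to\infty$ and
$m2^{-n}\le2^{-\epsilon n/(1+\epsilon)}$, so the left side tends to $1$. If
$n\le(1-\epsilon)\log_2m$, the right side is at most $2\exp(-m^\epsilon)$, which tends
to $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{allocation}]
Vectors that span $\R^d$ and have a positive dependence contain $0$ in the interior of
their convex hull. By \eqref{eq:wendel}, a color with $n$ points therefore fails with
probability at most $w_n$, where we set $w_0=1$. Choose $\theta$ with
$1/(2+\epsilon)<\theta<1/2$, and then $K$ with $w_n\le K(1-\theta)^n$ for all $n\ge0$.
The size $\nu$ of a color is binomial with parameters $k$ and $1/m$. So the
probability that some color fails is at most
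\[
mK\,\mathbb E(1-\theta)^\nu=mK(1-\theta/m)^k\le Km^{1-\theta(2+\epsilon)}
\longrightarrow0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mle}]
Suppose $0$ is interior to the convex hulls of two classes. Then every nonzero affine
$f$ has $b_if(x_i)<0$ for some $i$. The concave function $L$ tends to $-\infty$ along
every ray from the origin, so it attains its maximum. Part 1 now follows from
Corollary~\ref{allocation}.

For part 2 we use blocks, as in \cite{DH}. Split the observations into
$\lfloor k/(m(d+1))\rfloor$ blocks of size $m(d+1)$, ignoring any remainder. Call a
block good if, within it, every color has $0$ in the interior of its convex hull. By
\eqref{eq:wendel} with $n=d+1$, the blocks are good independently with a positive
probability that does not depend on $k$. Since $t=o(k)$, the law of large numbers
gives more than $t$ good blocks with high probability. Removing $t$ points leaves one
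of them intact.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AA} A. Albert and J. A. Anderson, \emph{On the existence of maximum
likelihood estimates in logistic regression models}, Biometrika, 71 (1984), pp. 1--10.

\bibitem{BO} I. B\'ar\'any and S. Onn, \emph{Colourful linear programming and its
relatives}, Math. Oper. Res., 22 (1997), pp. 550--567.

\bibitem{Cover} T. M. Cover, \emph{Geometrical and statistical properties of systems
of linear inequalities with applications in pattern recognition}, IEEE Trans.
Electron. Comput., EC-14 (1965), pp. 326--334.

\bibitem{CW} H. Cram\'er and H. Wold, \emph{Some theorems on distribution functions},
J. London Math. Soc., 11 (1936), pp. 290--294.

\bibitem{DH} J. A. De Loera and T. A. Hogan, \emph{Stochastic Tverberg theorems and
their applications in multi-class logistic regression, data separability, and
centerpoints of data}, arXiv:1907.09698, July 2019.

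\bibitem{HZ} S. Har-Peled and T. Zhou, \emph{Improved approximation algorithms for
Tverberg partitions}, arXiv:2007.08717, 2020.

\bibitem{KT} Z. Kabluchko and A. Tarasov, \emph{Absorption probabilities for random
convex hulls: distribution-freeness via the wall-crossing method}, arXiv:2608.16752,
2026.

\bibitem{KVZ} Z. Kabluchko, V. Vysotsky, and D. Zaporozhets, \emph{Convex hulls of
random walks, hyperplane arrangements, and Weyl chambers}, Geom. Funct. Anal., 27
(2017), pp. 880--918.

\bibitem{LV} M. Las Vergnas, \emph{Convexity in oriented matroids}, J. Combin. Theory
Ser. B, 29 (1980), pp. 231--243.

\bibitem{RS} P. J. Rousseeuw and A. Struyf, \emph{Characterizing angular symmetry and
regression symmetry}, J. Statist. Plann. Inference, 122 (2004), pp. 161--173.

\bibitem{Sar} K. S. Sarkaria, \emph{Tverberg's theorem via number fields}, Israel J.
Math., 79 (1992), pp. 317--320.

\bibitem{Sil} M. J. Silvapulle, \emph{On the existence of maximum likelihood
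estimators for the binomial response models}, J. Roy. Statist. Soc. Ser. B, 43 (1981),
pp. 310--313.

\bibitem{Sob} P. Sober\'on, \emph{Robust Tverberg and colourful Carath\'eodory results
via random choice}, Combin. Probab. Comput., 27 (2018), pp. 427--440.

\bibitem{Tv} H. Tverberg, \emph{A generalization of Radon's theorem}, J. London Math.
Soc., 41 (1966), pp. 123--128.

\bibitem{WW} U. Wagner and E. Welzl, \emph{A continuous analogue of the Upper Bound
Theorem}, Discrete Comput. Geom., 26 (2001), pp. 205--219.

\bibitem{Wendel} J. G. Wendel, \emph{A problem in geometric probability}, Math.
Scand., 11 (1962), pp. 109--111.

\bibitem{Winder} R. O. Winder, \emph{Partitions of $N$-space by hyperplanes}, SIAM J.
Appl. Math., 14 (1966), pp. 811--818.

\bibitem{Zas} T. Zaslavsky, \emph{Facing up to arrangements: face-count formulas for
partitions of space by hyperplanes}, Mem. Amer. Math. Soc., no. 154 (1975).

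\end{thebibliography}
\end{document}
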